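\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[parfill]{parskip}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{A\!\!}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ind}{\perp\!\!\!\!\perp}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RW}{\ensuremath{(\mathrm{R}_W)}}
\newcommand{\RX}{\ensuremath{(\mathrm{R}_X)}}

\title{Adapting to Latent Subgroup Shifts via Proxies Alone: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit unsupervised domain adaptation when the source and the target mix the same unobserved subgroups in different proportions. Alabdulmohsin et al.\ proved that the optimal target predictor is identified from unlabeled target data, provided that the source data include a concept and a proxy. Their proof reconstructs the subgroups by an eigendecomposition, of a matrix for discrete data and of an operator for continuous data. We give a proof of a few lines that skips the reconstruction. Some function of the proxy reweights the source features into the target features, and every such function also reweights the labels correctly. This one argument covers discrete and continuous observations, uses a subset of the original hypotheses, and shows that the concept variable is not needed.
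\end{abstract}

\section{Introduction}

A predictor is seldom used on the population it was trained on. Suppose that a diagnostic model is fitted to labeled records from a clinic $P$ and then sent to a clinic $Q$, which can supply features $X$ but no labels $Y$. The clinics see the same kinds of patients in different proportions, and a patient's kind $U$ is never recorded. If $U$ affects both features and labels, then in general neither $p(Y\mid X)$ nor $p(X\mid Y)$ carries over to $Q$. The corrections for covariate shift \cite{shimodaira} and label shift \cite{lipton} are then both biased.

Alabdulmohsin et al.\ \cite{source} call this \emph{latent subgroup shift}. Their main result is that $q(Y\mid X)$ can still be identified if the source records two more variables: a noisy proxy $W$ of the subgroup, and a concept $C$ through which $X$ acts on $Y$. The proof uses $C$ to set up an eigenvalue problem and recovers $p(W\mid U)$, up to relabeling, from its eigenvectors. It then solves three further linear systems, for $p(U\mid X)$, $p(Y\mid X,U)$ and $q(U)/p(U)$. For continuous data these steps are repeated with integral operators.

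We prove the same result by reweighting. Give each source record a real weight $h(W)$. Within a subgroup the proxy is independent of $(X,Y)$, so the weights change the subgroup's total mass but not its distribution of $(X,Y)$. A proxy of full rank can produce any masses we like. Features of full rank tell us when the masses are right: this happens exactly when the weighted features have the target distribution.

{\bf Contributions.} We give a single elementary proof of both identification theorems of \cite{source}. The whole argument is Proposition~\ref{prop:main}, and the theorems follow by checking its two rank conditions. It uses no spectral theory and no outside identification result. It also proves more, since the concept, faithfulness and the distinct-eigenvalue condition can all be dropped. So that nothing in the original statements is lost, we separately give a short proof of the lemma of \cite{source} on recovering the subgroups, on which the theorems no longer depend.

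{\bf Notation.} Random variables are capital letters and their values are lowercase. Vectors and matrices are bold, and $[k]=\{1,\dots,k\}$. Each variable has a fixed $\sigma$-finite reference measure, such as counting or Lebesgue measure, so integrals over discrete variables are sums. Assumptions, theorems and the lemma are numbered as in \cite{source}.

\section{Related Work}

Two lines of work bear on our proof. The first studies the same problem, and the second is the origin of the technique.

\paragraph{Adaptation under latent shift.}
The proof in \cite{source} extends the spectral argument of Kuroki and Pearl \cite{kuroki}. Later papers avoid that argument by changing the data or the hypotheses. Tsai et al.\ \cite{tsai} do not recover $U$, but they observe $W$ in the target, and they need either concepts in the target or several source domains. Prashant et al.\ \cite{prashant} dispense with concepts and recover $U$ approximately; their recovery is exact when each subgroup has a feature value that reveals it with certainty. Iglesias-Alonso et al.\ \cite{iglesias}, who identify a causal effect by a formula shaped like \eqref{eq:matrix} below, and Rahiminasab et al.\ \cite{rahiminasab} use several source domains. We know of no earlier proof of the theorems of \cite{source}, from the same data and hypotheses, that avoids recovering the subgroups.

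\paragraph{Bridge functions and reweighting.}
Our weight $h$ is a \emph{bridge function} in the sense of proximal causal inference. The idea of solving an observable equation and lifting it to the latent level by a rank condition comes from Miao et al.\ \cite{miao}, and bridge functions serve as weights in \cite{cui,imbens}. The closest work is that of Su et al.\ \cite{su}. They transport a treatment effect between trials using a reweighting proxy seen only in the source and an adjustment proxy seen in both, assuming that suitable bridge functions exist. Up to a constant, our equation \eqref{eq:match} is their trial bridge equation with no baseline covariates. Related equations appear in survey calibration \cite{kott} and, when $W=U=Y$, in black box shift estimation \cite{lipton}. The reweighting device is therefore not new. Our observation is that in the setting of \cite{source} the features themselves can act as the second proxy, and that the rank conditions already assumed there make the weight both exist and work.

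\section{Setup and Preliminaries}

The source and target distributions are $P$ and $Q$, with densities $p$ and $q$. As in \cite{source}, the subgroup $U$ takes values in a finite set $[k]$, whether the observations are discrete or continuous. There are two structural assumptions.

\begin{assumption}\label{asm:graph}
\emph{The distributions are Markov and faithful with respect to the graph in Figure~\ref{fig:model}(a). The observables are $p(X,C,Y,W)$ and $q(X)$.}
\end{assumption}

\begin{assumption}\label{asm:shift}
\emph{The domains differ only in the distribution of $U$: given $U$, the other variables have the same joint distribution under $P$ and $Q$.}
\end{assumption}

A quantity is \emph{identifiable} if it agrees in any two models that satisfy the hypotheses and have the same observables. The two models may have different values of $k$. To identify $q(Y\mid X)$ we take just one fact from A\ref{asm:graph}, which holds because $U$ is the only neighbor of $W$:
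\begin{equation}\label{eq:ci}
W\ind (X,Y)\mid U .
\end{equation}

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,thick,v/.style={circle,draw,minimum size=7mm,inner sep=0pt}]
\node[v,fill=gray!25] (U) at (1.4,1.3) {$U$};
\node[v] (W) at (3.2,1.3) {$W$};
\node[v] (X) at (0,0) {$X$};
\node[v] (C) at (1.4,0) {$C$};
\node[v] (Y) at (2.8,0) {$Y$};
\foreach \a/\b in {U/W,U/X,U/C,U/Y,X/C,C/Y} \draw[->] (\a)--(\b);
\node at (1.4,-0.8) {(a)};
\node[v,fill=gray!25] (U2) at (7,1.3) {$U$};
\node[v] (W2) at (8.8,1.3) {$W$};
\node[draw,rounded corners,minimum height=7mm] (V) at (7,0) {$(X,Y)$};
\draw[->] (U2)--(W2);
\draw[->] (U2)--(V);
\node at (7.6,-0.8) {(b)};
\end{tikzpicture}
\caption{(a) The model of \cite{source}. (b) The structure that our proof uses. Shaded nodes are latent.}
\label{fig:model}
\end{figure}

\paragraph{Null sets.}
Functions of $w$ are taken modulo null sets. Statements in $x$ and $y$ may be read either everywhere, for fixed versions of the subgroup densities, or almost everywhere. The proof of Proposition~\ref{prop:main} is the same under both readings.

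\section{Identification Under Latent Shift}

We first derive an adjustment formula from two rank conditions. We then check those conditions for discrete and for continuous observations.

\subsection{Proxy Adjustment Formula}

\begin{proposition}\label{prop:main}
Assume A\ref{asm:shift}, \eqref{eq:ci}, and that
\begin{itemize}
\item[\RW] the $k$ functions $w\mapsto p(w,U=i)$ are linearly independent;
\item[\RX] the $k$ functions $x\mapsto p(x\mid U=i)$ are linearly independent.
\end{itemize}
Then some bounded measurable real function $h$ satisfies
\begin{equation}\label{eq:match}
q(x)=\int h(w)\,p(x,w)\,dw ,
\end{equation}
and every such $h$ also satisfies
\begin{equation}\label{eq:goal}
q(x,y)=\int h(w)\,p(x,y,w)\,dw .
\end{equation}
Hence $q(X,Y)$, and with it $q(Y\mid X)$, is identifiable from $p(X,Y,W)$ and $q(X)$.
\end{proposition}

\begin{proof}
For bounded measurable $h$, let $a_i(h)=\int h(w)\,p(w,U=i)\,dw$. Both for $V=X$ and for $V=(X,Y)$,
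\[
\int h(w)\,p(v,w)\,dw\stackrel{(a)}{=}\sum_{i=1}^k a_i(h)\,p(v\mid U=i),
\qquad
q(v)\stackrel{(b)}{=}\sum_{i=1}^k q(U=i)\,p(v\mid U=i),
\]
where $(a)$ follows from \eqref{eq:ci} and $(b)$ from A\ref{asm:shift}. Taking $V=X$ and using \RX, we see that \eqref{eq:match} holds if and only if $a_i(h)=q(U=i)$ for all $i$. Taking $V=(X,Y)$ then gives \eqref{eq:goal}.

Such an $h$ exists because the linear map $h\mapsto(a_1(h),\dots,a_k(h))$ is onto $\RR^k$. Indeed, let $\mathbf b$ be orthogonal to its range, and put $g(w)=\sum_i b_i\,p(w,U=i)$. The choice $h=\operatorname{sign}g$ gives $\int|g|=0$, so $\mathbf b=0$ by \RW.

Finally, equation \eqref{eq:match} and the right side of \eqref{eq:goal} involve only $h$ and the observables.
\end{proof}

\begin{remark}
The weight need not be unique or nonnegative. The solutions of \eqref{eq:match} are exactly the bounded $h$ with $\EE[h(W)\mid U=i]=q(U=i)/p(U=i)$ for all $i$. Thus $h(W)$ is an unbiased substitute for the importance weight that we would use if $U$ were observed.
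\end{remark}

\subsection{Discrete Observations}

Let $W,X,C,Y$ take finitely many values. The remaining hypotheses of \cite{source} are as follows.

\begin{assumption}\label{asm:size}
\emph{Each of $X$ and $W$ has at least $k$ categories.}
\end{assumption}

\begin{assumption}\label{asm:rank}
\emph{(i) Every subgroup present in $Q$ is present in $P$. (ii) The linear systems of the model have rank at least $k$. (iii) For $P$-almost every $c$, the $k$ distributions $p(Y\mid c,U=i)$ are distinct.}
\end{assumption}

By (i), a subgroup with $p(U=i)=0$ occurs in neither domain, so we take $p(U=i)>0$ throughout. Clause (ii) is imposed in \cite{source} on all the systems that its proofs invert. These include the systems with coefficients
\begin{equation}\label{eq:systems}
p(W\mid U),\qquad p(U\mid X),\qquad p(X,c_0\mid U)\ \text{ for some concept value } c_0 .
\end{equation}
Up to transposition and invertible row and column operations, they are the matrices $\mathbf S$, $\mathbf N$ and $\mathbf R^\top\mathbf M$ of \cite[Appendix~A]{source}. We use (ii) only to say that these three have rank $k$, that is, that in each of them the $k$ functions indexed by $U$ are linearly independent. The third is needed only for the lemma.

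\begin{lemma}\label{lem:u}
Under A\ref{asm:graph}--A\ref{asm:rank}, the source distribution of $(W,X,C,Y,U)$ is identifiable up to a relabeling of $U$.
\end{lemma}

\begin{theorem}[Discrete Observations]\label{thm:disc}
Under A\ref{asm:graph}--A\ref{asm:rank}, the predictor $q(Y\mid X)$ is identifiable. The observables $p(X,Y,W)$ and $q(X)$ already suffice.
\end{theorem}

\paragraph{Proof sketches.}
Theorem~\ref{thm:disc} is a case of Proposition~\ref{prop:main}, because the first two rank conditions in \eqref{eq:systems} are \RW\ and \RX\ up to scaling. For Lemma~\ref{lem:u}, the proxy reveals the span of the subgroup distributions of $(X,C,Y)$. Within this span, the subgroup distributions are the only distributions under which $X\ind Y\mid C$. Complete proofs are in Appendix~\ref{app:proofs}.

\paragraph{Estimation.}
Let $p(\mathbf X,\mathbf W)$ be the matrix with entries $p(x,w)$, and let $q(\mathbf X)$ be the vector with entries $q(x)$. Since \eqref{eq:match} is solvable, the Moore--Penrose pseudoinverse solves it. Wherever $q(x)>0$,
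\begin{equation}\label{eq:matrix}
q(y\mid x)=\frac{1}{q(x)}\sum_w h_w\,p(x,y,w),
\qquad
\mathbf h=p(\mathbf X,\mathbf W)^\dagger\,q(\mathbf X).
\end{equation}
At the population level this formula replaces Algorithm~1 of \cite{source}. It does not require knowing $k$.

\subsection{Continuous Observations}

For continuous $W,X,C,Y$, assumption A\ref{asm:rank} is kept in \cite{source}, and A\ref{asm:size} gives way to the following two.

\begin{assumption}\label{asm:lindep}
\emph{The densities $p(W\mid U=i)$ of different subgroups are linearly independent. So are the densities $p(X\mid U=i,c_0)$, for some $c_0$.}
\end{assumption}

\begin{assumption}\label{asm:points}
\emph{For some points $x_1,\dots,x_k$, the $k\times k$ matrix with entries $p(U=j\mid x_i)$ is nonsingular.}
\end{assumption}

The original wording of A\ref{asm:lindep} speaks of pairs of subgroups. Independence of all $k$ proxy densities together is required by A\ref{asm:rank}(ii), and the proof in \cite{source} uses it when inverting their Gram--Schmidt factor $\mathbf R_\phi$. Section~\ref{sec:roles} shows that the theorem would be false with pairwise independence alone.

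\begin{theorem}[Continuous Observations]\label{thm:cont}
Under A\ref{asm:graph}, A\ref{asm:shift} and A\ref{asm:rank}--A\ref{asm:points}, the predictor $q(Y\mid X=x)$ is identifiable. The observables $p(X,Y,W)$ and $q(X)$ already suffice.
\end{theorem}

This is again a case of Proposition~\ref{prop:main}. Independence of the proxy densities gives \RW, and evaluation at the points of A\ref{asm:points} gives \RX. The check is written out in Appendix~\ref{app:proofs}.

\section{Roles of Concepts and Proxies}\label{sec:roles}

The proof separates the jobs of the two auxiliary variables. Nothing in this section is needed for the results above.

\paragraph{What is the concept for?}
It serves to recover the subgroups, as in Lemma~\ref{lem:u}. The distribution $p(X,Y,W)$ cannot do this alone: if $W$ has exactly $k$ values, the model $U=W$ fits it as well as the true one. For prediction, however, $C$ may be deleted, and $X$ and $Y$ may depend on each other arbitrarily within subgroups. In particular an edge $X\to Y$ is allowed. This is consistent with the obstacles described in \cite[Section~5]{source}, which concern latent distributions and causal effects.

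\paragraph{Can the rank condition on the proxy be dropped?}
No. Call $S\xi$ a \emph{$\rho$-copy} of a random sign $S$ if $\xi$ is a fresh independent sign with mean $\rho$. Let $U=(U_1,U_2)$ be a pair of independent signs, both fair except that $U_2$ has mean $m$ under $Q$. Let $W$ and $X_1$ be $\frac12$-copies of $U_1$. Let $X_2$ be an $\alpha$-copy and $Y$ a $\beta$-copy of $U_2$. Put $X=(X_1,X_2)$, and let $C$ be an independent fair sign. The observables depend only on $\alpha\beta$ and $\alpha m$, whereas $\EE_Q[Y]=\beta m$. So the two models
\begin{equation}\label{eq:example}
(\alpha,\beta,m)=(\tfrac12,\tfrac14,\tfrac14)
\qquad\text{and}\qquad
(\alpha,\beta,m)=(\tfrac14,\tfrac12,\tfrac12)
\end{equation}
have the same observables, with $\EE_Q[Y]=\frac1{16}$ in the first and $\frac14$ in the second. Their target predictors therefore differ. Appendix~\ref{app:example} perturbs this pair so that the proxy densities are pairwise independent and every hypothesis of Theorem~\ref{thm:cont} holds except their joint independence.

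\section{Discussion}

Under latent subgroup shift, the target predictor is easier to identify than the subgroups are. It is enough to solve one linear equation for a weight on the proxy, whether the observations are discrete, continuous or mixed.

\paragraph{Limitations and future work.}
Our results concern population distributions, and we make no claim about finite samples. A weak proxy can force large weights of both signs, so a plug-in version of \eqref{eq:matrix} may need regularization, and concepts may still help with estimation. Finiteness of $U$ is what makes the existence of $h$ automatic. For continuous $U$, the solvability of \eqref{eq:match} would need a separate hypothesis or argument.

\appendix
\section*{Appendix}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:u}}

Neither theorem uses this lemma. We recognize the components of a mixture as the rank-one elements of their span, a standard idea in the theory of three-way arrays (see, e.g., \cite{jiang}).

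\begin{proof}
Write $v=(x,c,y)$ and $f_i(v)=p(v\mid U=i)$. By A\ref{asm:graph},
\begin{equation}\label{eq:mixture}
p(v,w)=\sum_{i=1}^k f_i(v)\,p(w,U=i),
\qquad
f_i(x,c,y)=p(x,c\mid U=i)\,p(y\mid c,U=i).
\end{equation}
The matrix $[p(w,U=i)]$ has rank $k$, so the observable functions $p(\cdot,w)$ span the same space $\mathcal F$ as the $f_i$. We claim that the $f_i$ are exactly the $f\in\mathcal F$ that sum to one and whose slice $[f(x,c,y)]_{x,y}$ has rank at most one for every $c$.

Each $f_i$ qualifies by \eqref{eq:mixture}. Conversely, suppose that $f=\sum_i b_if_i$ qualifies. Its slice at $c_0$ is $\mathbf G\operatorname{diag}(\mathbf b)\mathbf H$, where $G_{xi}=p(x,c_0\mid U=i)$ and $H_{iy}=p(y\mid c_0,U=i)$. By A\ref{asm:rank}(ii) the matrix $\mathbf G$ has full column rank, so $\operatorname{diag}(\mathbf b)\mathbf H$ has rank at most one. By A\ref{asm:rank}(iii) the rows of $\mathbf H$ are distinct probability vectors, so no two are proportional. Hence at most one $b_i$ is nonzero, and it equals one because $f$ sums to one.

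The set $\{f_1,\dots,f_k\}$ is thus identified. Its members are linearly independent, since summing their slices at $c_0$ over $y$ gives the columns of $\mathbf G$. So \eqref{eq:mixture} determines the coefficients $p(w,U=i)$, and hence $p(v,w,U=i)=f_i(v)\,p(w,U=i)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:disc}}

\begin{proof}
The matrix $p(W\mid U)$ has rank $k$ and every $p(U=i)$ is positive, which gives \RW. Suppose that $\sum_j b_j\,p(x\mid U=j)=0$ for all $x$. By Bayes' rule,
\begin{equation}\label{eq:bayes}
\sum_{j=1}^k p(U=j\mid x)\,\frac{b_j}{p(U=j)}=0\qquad\text{whenever }p(x)>0 .
\end{equation}
Since $p(U\mid X)$ has rank $k$, we get $\mathbf b=0$, which gives \RX. Now apply Proposition~\ref{prop:main}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cont}}

\begin{proof}
The densities $p(w\mid U=i)$ are linearly independent and every $p(U=i)$ is positive, which gives \RW. If $\sum_j b_j\,p(x\mid U=j)=0$ for all $x$, then \eqref{eq:bayes} at the points $x_1,\dots,x_k$ of A\ref{asm:points} forces $\mathbf b=0$. This gives \RX. By Proposition~\ref{prop:main}, $q(y\mid x)=q(x,y)/q(x)$ is identified wherever $q(x)>0$.
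\end{proof}

\begin{remark}
Like \cite{source}, this proof treats densities as functions that can be evaluated at points. If they are specified only up to null sets, A\ref{asm:points} must be understood as holding for every choice of versions. Then \RX\ holds modulo null sets, because a linear relation that holds off a null set holds everywhere once all $k$ densities are set to zero on that set. The almost-everywhere reading of Proposition~\ref{prop:main} then identifies the target law of $(X,Y)$.
\end{remark}

\section{Pairwise Independence Does Not Suffice}\label{app:example}

This appendix completes the example of Section~\ref{sec:roles} and plays no part in the proofs above. It uses one published fact \cite{meek}: for a directed acyclic graph on finitely many variables, each with finitely many and at least two values, the conditional probability tables that give an unfaithful distribution form a Lebesgue-null set.

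Consider all models on Figure~\ref{fig:model}(a) that satisfy A\ref{asm:shift} and have the state spaces of the example. For $c=\pm1$, define the $4\times4$ matrices
\[
\mathbf J_c=[p(x,c,u)]_{x,u},\qquad
\mathbf T_c=[p(w\mid u)\,p(y\mid c,u)]_{u,(w,y)},\qquad
\mathbf O_c=\mathbf J_c\mathbf T_c .
\]
The observables are $o=(\mathbf O_{1},\mathbf O_{-1},q(X))$. Put $t=(p(W\mid U),p(Y\mid C,U))$. Let $\mathbf K_\rho$ be the transition matrix of a $\rho$-copy, which has determinant $\rho$. In both models of \eqref{eq:example}, all probabilities are positive, and the matrices
\[
p(\mathbf X\mid\mathbf U)=8\,\mathbf J_c=\mathbf K_{1/2}\otimes\mathbf K_\alpha,
\qquad
\mathbf T_c=\mathbf K_{1/2}\otimes\mathbf K_\beta
\]
are invertible. Near either model, $(o,t)$ is therefore a smooth system of coordinates, with inverse
\[
\mathbf J_c=\mathbf O_c\mathbf T_c^{-1},\qquad q(\mathbf U)=p(\mathbf X\mid\mathbf U)^{-1}q(\mathbf X).
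\]
These formulas preserve total mass, because the rows of $\mathbf T_c$ and the columns of $p(\mathbf X\mid\mathbf U)$ sum to one.

The two models share the same $o$. Choose coordinate neighborhoods $\mathcal O\times\mathcal T_1$ and $\mathcal O\times\mathcal T_2$ on which positivity, invertibility and $p(U)\ne q(U)$ persist, with $\EE_Q[Y]<\frac18$ on the first and $\EE_Q[Y]>\frac18$ on the second. Almost every model in each neighborhood is faithful in both domains, has distinct $p(W\mid U=i)$, and has distinct $p(Y\mid c,U=i)$ for each $c$. By Fubini's theorem, some $o\in\mathcal O$ belongs to such a model in both neighborhoods. These two models have the same observables and different predictors. Their proxy distributions are pairwise linearly independent, since distinct probability vectors are never proportional.

Finally, add independent uniform noise on $(-\frac12,\frac12)$ to every observed coordinate. The observations become continuous. The original signs can be read back, so conditional independences and ranks are unchanged. Both models now satisfy every hypothesis of Theorem~\ref{thm:cont}, with A\ref{asm:lindep} read pairwise, except that $p(W\mid U)$ does not have rank $k$.

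\end{document}
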